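\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\boff}{\beta^{\mathrm{off}}}
\newcommand{\bss}{\beta^{\mathrm{ss}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Buffer Centering\\ in the Linear Bittide Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The nodes of a bittide network regulate their clocks using the
  occupancies of their receive buffers. Lall, Ca\c{s}caval, Izzard and
  Spalink showed that one simultaneous reset of the proportional
  controllers, called reframing, centers the buffers and preserves the
  limiting frequency, as the times before and after the reset both grow.
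  Their theorem concerns the linear model without latency, on a strongly
  connected directed graph, with positive gain and feasible buffer
  offsets. We give a short, self-contained proof under the same
  assumptions. The reframed trajectory is a combination of three
  proportional-control terms with coefficients $2$, $-1$ and $-1$, and so
  the steady-state buffer errors cancel. The proof needs no spectral
  theory, and it gives exponential error bounds at finite times.
\end{abstract}

\section{Introduction}

A bittide network keeps its processors in logical synchrony although each
has its own oscillator. Frames arriving on a link wait in a buffer, which
fills at the clock rate of the sender and drains at that of the receiver.
Each node watches its own buffers and adjusts its frequency accordingly.

Proportional feedback makes the frequencies agree, but it generally leaves
the buffers away from their target occupancies, because a node needs a
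nonzero error to sustain a nonzero correction. Lall, Ca\c{s}caval, Izzard
and Spalink~\cite{centering} proposed \emph{reframing} as a remedy. At a
time $T_1$, every node records its current correction, and from then on it
adds that number to the output of its controller. Their main theorem,
stated as Lemmas~7 and~8 of~\cite{centering}, applies to the linear model
without latency, with a strongly connected graph, positive gain and
feasible targets. It says that, in the limit of long waits before and after
the reset, the frequencies return to their earlier common value and every
buffer reaches its target.

In this paper we derive both conclusions from one identity, which expresses
the reframed trajectory in terms of trajectories that are never reframed.
The only other ingredient is the convergence of proportional control, which
we also prove.

\section{Prior work}

The bittide mechanism originates in~\cite{spalink}. A frame-level model is
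given in~\cite{bms} and a linear one in~\cite{res}. The hardware design
in~\cite{hardware} describes the place of reframing in the boot process.

The proof in~\cite{centering} is the only earlier proof of the reframing
theorem that we know. It starts from Perron--Frobenius theory and an
eigendecomposition of the Laplacian. It computes the map from controller
offset to steady-state correction, and composes this map with itself to
find the final frequency. It shows that the buffers converge by inverting
the stable block of the Laplacian. It then deduces that the limiting buffer
errors sum to zero at each node, and finishes with a nullspace argument
showing that they vanish on each edge. The proof below needs neither the
decomposition, the steady-state map, the inverse, nor the passage from
nodes to edges.

Lall and Spalink later computed the steady state of proportional control
with latencies~\cite{occupancy}, and centered the buffers with a different
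controller based on a spanning tree~\cite{rotation}. Both papers express
the steady state through a generalized inverse of the Laplacian.

Our supporting tools are not new. The shifted coordinates are those
of~\cite[Proposition~1]{rotation}. Lemma~\ref{lem:mix} is the standard
convergence theorem for linear consensus; see~\cite{moreau} for more
general results. We prove it by Doeblin's argument for Markov chains, as
in~\cite[Theorem~4.9]{lpw}, preceded by the classical sign argument for
positive matrices. The convergence in Lemma~\ref{lem:prop} is known
from~\cite{centering,rotation}. Superposing delayed responses is an old
device in control, used for example in Smith's Posicast
method~\cite{smith}. Our contribution is the identity~\eqref{eqn:key} for
reframing, and the proof that results from it.

\section{Notation and preliminaries}

Throughout, the network is a strongly connected directed graph with
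$n\geq 2$ nodes and $m$ edges. If $e$ is the edge $j\to i$, then column $e$
of $S\in\R^{n\times m}$ is the $j$th unit vector, and column $e$ of
$D\in\R^{n\times m}$ is the $i$th unit vector. We set $B=S-D$, so that
$(B^\tp x)_e=x_j-x_i$. In particular $B^\tp\one=0$, where $\one$ is the
all-ones vector.

Inequalities between matrices are entrywise. The norm of a vector is its
largest absolute entry. Matrices carry the induced norm, which is the
largest absolute row sum.

\section{The bittide control system}

Node $i$ has a clock with phase $\theta_i$ and frequency $\omega_i$. The
frequency is an unknown constant $\wu_i$ plus a correction $c_i$ chosen by
the node. Edge $e$ has a buffer with occupancy $\beta_e$, a target or
\emph{offset} $\boff_e$, and a link constant $\lambda_e$. As
in~\cite{centering}, latency, sampling and quantization are neglected.

\subsection{Model}

For $t\geq 0$, the model of~\cite{centering} is
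\begin{equation}
  \label{eqn:model}
  \dot\theta=\omega=\wu+c,\qquad
  \beta=B^\tp\theta+\lambda,\qquad
  c=kD(\beta-\boff)+q.
\end{equation}
The gain $k$ is positive and the initial phase $\theta(0)$ is arbitrary.
The input $q$ is piecewise constant, and $\theta$ is continuous across its
jumps. Proportional control is the case $q=0$.

We call $\boff$ \emph{feasible} if $\boff=B^\tp\theta^0+\lambda$ for some
$\theta^0\in\R^n$. This includes the assumption of~\cite{centering}, where
$\theta^0$ is the phase at some time $t^0$. For a feasible offset, put
$x=\theta-\theta^0$ and $A=kDB^\tp$. Then~\eqref{eqn:model} becomes
\begin{equation}
  \label{eqn:x}
  \dot x=Ax+\wu+q,\qquad \omega=\dot x,\qquad \beta-\boff=B^\tp x.
\end{equation}
We have $A\one=0$. For $i\neq j$, the entry $A_{ij}$ is positive if there
is an edge $j\to i$, and zero otherwise. The first lemma supplies the
weights that determine the limiting frequency.

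\begin{lemma}
  \label{lem:mix}
  There are a vector $z>0$ with $z^\tp A=0$ and $z^\tp\one=1$, and a number
  $\rho\in(0,1)$, such that $W=\one z^\tp$ satisfies
  \[
    \norm{e^{At}-W}\leq 2\rho^{\lfloor t\rfloor}
    \qquad\text{for all } t\geq 0.
  \]
\end{lemma}

\begin{proof}
  Choose $a$ with $A+aI\geq 0$. The matrix
  $e^{At}=e^{-at}\sum_{l\geq 0}t^l(A+aI)^l/l!$ is nonnegative, and its rows
  sum to one because $A\one=0$. A path of length $l$ from $j$ to $i$ makes
  the $(i,j)$ entry of $(A+aI)^l$ positive, so every entry of $P=e^A$ is
  positive.

  Since $A$ is singular, there is a real $z\neq 0$ with $z^\tp A=0$, and
  hence $z^\tp P=z^\tp$. If $z$ had entries of both signs, we would have
  $\sum_j|z_j|<\sum_{i,j}|z_i|P_{ij}=\sum_i|z_i|$. So we may scale $z$ to
  be nonnegative with sum one, and then $z^\tp=z^\tp P>0$.

  Choose $\delta\in(0,1)$ with $P\geq\delta W$. Since
  $We^{At}=PW=W^2=W$, we have
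  \[
    e^{A(t+1)}-W=(P-\delta W)(e^{At}-W).
  \]
  The matrix $P-\delta W$ is nonnegative with row sums $\rho=1-\delta$, so
  its norm is $\rho$. The bound follows by induction from
  $\norm{e^{At}-W}\leq 2$ on $0\leq t<1$.
\end{proof}

Thus $W=\lim_{t\to\infty}e^{At}$, which is the matrix called $W$
in~\cite{centering}. Every entry of $W\wu$ equals the weighted average
$z^\tp\wu$.

\section{Approach}

Under proportional control the buffer error $\beta-\boff$ tends to a vector
$b$ that does not depend on the initial phase. After reframing, the
controller acts on the \emph{sum} of the current error and the error
recorded at $T_1$. This sum obeys the original proportional dynamics, and
so it too tends to $b$. When $T_1$ is large the recorded error already
accounts for nearly all of $b$, and the current error must therefore become
small. The next section makes this exact, by writing the sum in terms of
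two trajectories that do not depend on $T_1$.

\section{Main results}

We begin with proportional control, for which~\eqref{eqn:x} reads
\begin{equation}
  \label{eqn:prop}
  \dot p=Ap+\wu.
\end{equation}

\begin{lemma}
  \label{lem:prop}
  There is a vector $b\in\R^m$ such that every solution
  of~\eqref{eqn:prop} satisfies, for $t\geq 0$,
  \[
    \dot p(t)=W\wu+O(\rho^t),\qquad B^\tp p(t)=b+O(\rho^t).
  \]
  The implied constants may depend on $p(0)$, but $b$ does not.
\end{lemma}

\begin{proof}
  Solving~\eqref{eqn:prop} gives
  \[
    \dot p(t)=e^{At}\bigl(Ap(0)+\wu\bigr),\qquad
    B^\tp p(t)=B^\tp e^{At}p(0)+\int_0^t B^\tp e^{As}\wu\,ds.
  \]
  By Lemma~\ref{lem:mix} we have $e^{At}=W+O(\rho^t)$. The first claim
  follows from $WA=0$. Since $B^\tp W=0$, we also have
  $B^\tp e^{At}=O(\rho^t)$, and the second claim follows with
  $b=\int_0^\infty B^\tp e^{As}\wu\,ds$.
\end{proof}

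With a feasible offset, proportional control therefore drives the frequency
to $W\wu$ and the occupancy to $\bss=\boff+b$. We now add the reset.

\begin{defn}[{\cite[Definition~6]{centering}}]
  The \textbf{reframing controller} with reset time $T_1>0$ is the
  controller in~\eqref{eqn:model} with $q(t)=0$ for $t\leq T_1$, and
  $q(t)=kD(\beta(T_1)-\boff)$ for $t>T_1$.
\end{defn}

\begin{thm}
  \label{thm:main}
  Consider the model~\eqref{eqn:model} on a strongly connected graph, with
  $k>0$, a feasible offset $\boff$, any initial phase, and the reframing
  controller. There are constants $C$ and $\rho\in(0,1)$, independent of
  $T_1$ and $t$, such that for all $t>T_1>0$
  \begin{equation}
    \label{eqn:bounds}
    \norm{\omega(t)-W\wu}\leq C\rho^{\,t-T_1},\qquad
    \norm{\beta(t)-\boff}\leq C\bigl(\rho^{\,T_1}+\rho^{\,t-T_1}\bigr).
  \end{equation}
  In particular, $\omega(t)\to W\wu$ and $\beta(t)\to\boff$ as
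  $T_1\to\infty$ and $t-T_1\to\infty$.
\end{thm}

\begin{proof}
  Let $p$ and $p_0$ be the solutions of~\eqref{eqn:prop} with $p(0)=x(0)$
  and $p_0(0)=0$. Neither depends on $T_1$. Up to time $T_1$ we have $x=p$.
  Afterwards $q=Ap(T_1)$, and so
  \[
    \dot x=A\bigl(x+p(T_1)\bigr)+\wu.
  \]
  Hence, for $t\geq T_1$, the function $x(t)+p(T_1)$
  solves~\eqref{eqn:prop} starting from the value $2p(T_1)$. So does
  $2p(t)-p_0(t-T_1)$, because the coefficients $2$ and $-1$ sum to one. By
  uniqueness of solutions,
  \begin{equation}
    \label{eqn:key}
    \boxed{\,x(t)=2p(t)-p_0(t-T_1)-p(T_1)\,}
    \qquad\text{for } t\geq T_1.
  \end{equation}
  Applying $d/dt$ and $B^\tp$ respectively to~\eqref{eqn:key}, and using
  Lemma~\ref{lem:prop} on each term, we obtain
  \begin{align*}
    \omega(t)&=2W\wu-W\wu+O(\rho^{\,t-T_1}),\\
    \beta(t)-\boff&=2b-b-b+O(\rho^{\,T_1}+\rho^{\,t-T_1}).\qedhere
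  \end{align*}
\end{proof}

Theorem~\ref{thm:main} contains Lemmas~7 and~8 of~\cite{centering}, in
which the system is allowed to converge both before and after the reset.
Here the two durations may grow at any relative rate. The limits may also
be taken one at a time. For example, with $T_1$ fixed, \eqref{eqn:key} and
Lemma~\ref{lem:prop} give
\[
  \lim_{t\to\infty}\omega(t)=W\wu,\qquad
  \lim_{t\to\infty}\beta(t)=\boff+\bigl(\bss-\beta(T_1)\bigr),
\]
and the term in parentheses tends to zero as $T_1\to\infty$. An early reset
thus has no effect on the final frequency. It leaves each buffer off center
by exactly the distance that the buffer still had to travel under
proportional control.

Neither term in the buffer bound of~\eqref{eqn:bounds} can be omitted. Take
two nodes with one link in each direction, $x(0)=0$, and $\wu_1\neq\wu_2$.
By~\eqref{eqn:key}, the buffer error on the edge $1\to 2$ after the reset
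is
\[
  \frac{\wu_1-\wu_2}{2k}
  \Bigl(e^{-2kT_1}+e^{-2k(t-T_1)}-2e^{-2kt}\Bigr).
\]
This has a nonzero limit if either $T_1$ or $t-T_1$ is held fixed while the
other grows.

\section{Conclusions}

In the linear bittide model without latency, with a strongly connected
graph, positive gain and feasible offsets, the response to reframing is a
superposition of proportional responses. Preservation of the frequency then
reduces to $2-1=1$, and centering of the buffers to $2-1-1=0$. The same
calculation shows that the remaining errors are exponentially small in the
shorter of the two waiting times.

\end{document}
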